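# Short Convergence Proofs for Two Successive Approximation Methods in Undiscounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

We give short proofs of Federgruen's two convergence theorems for finite zero-sum stochastic games under the average reward criterion. The first concerns value-iteration with interest rates that tend to zero slowly and regularly. It assumes stationary optimal policies and a value independent of the initial state. The second concerns damped value-iteration when every pure stationary policy pair is unichained. We derive it, together with the solvability of the optimality equation and a geometric rate, from one shrinking sequence of sets of states.

---

TWO PLAYERS control a system with states $\Omega=\{1,\dots,N\}$. In state $i$ they choose, possibly at random, actions $k$ and $l$ from finite sets $K(i)$ and $L(i)$. Player 2 then pays $q_i^{k,l}$ to player 1, and the system moves to state $j$ with probability $P_{ij}^{k,l}$. Policies are judged by their long run average reward, and an equilibrium pair for this criterion is called an *AEP*.

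Federgruen [7] proved that two iterative methods solve such a game. The first descends from Bather [3] and Hordijk and Tijms [12], and requires

(H1): there is a stationary AEP, and the asymptotic average value is the same in all states.

The second is value-iteration preceded by the data-transformation of Schweitzer [14] (see also van der Wal [16]). It requires

(H2): every pair of pure stationary policies induces a Markov chain with a single recurrent class.

The two results are Theorems 1 and 2 of [7], and we prove both under the same numbers.

The original proof of Theorem 1 takes both the solvability of the optimality equation and the convergence of the underlying scheme from the study of functional equations in [6]. We replace these by a minimum principle (Lemma 2) and a scalar inequality (Lemma 3). Solvability then comes out as a conclusion. We claim no novelty for the plan of comparing the iterates with the discounted values; see [6], [12], Halpern [10] and Vigeral [17].

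The larger saving is in Theorem 2. Its original proof combines earlier existence and uniqueness theorems, a convergence theorem for Lyapunov functions, the scrambling theorem of Federgruen, Schweitzer and Tijms [8] for products of transition matrices, and a compactness argument. The closest later treatment we know is that of Akian, Gaubert, Naepels and Terver [2], who obtain an explicit contraction factor of the same form as ours. They bound Dobrushin's coefficient for such products, and pass to the nonlinear operator through semidifferentials and Mills' formula for the derivative of a game value.

Our Lemma 4 treats the nonlinear operator directly, with no matrix products, ergodicity coefficients or derivatives. We cut the difference of two vectors at a suitable level, and show that on either side the set of states near the extreme value loses a member at every step. Related counting arguments occur in [8] and, for reachability problems, in Haddad and Monmege [9]. Conditions that exclude two disjoint invariant sets are studied by Akian, Gaubert and Hochart [1].

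We use the minimax theorem, Banach's fixed point theorem and the Cesàro convergence of the powers of a stochastic matrix. We also quote the Bewley–Kohlberg expansion, which defines two quantities in the statement of Theorem 1. Section 1 contains the lemmas common to both methods, and Sections 2 and 3 treat one method each. The appendix, Section 4, discusses the interest rates.

## 1. NOTATION AND TWO PRELIMINARY LEMMAS

For $x\in E^N=\mathbb R^N$, write $x_{\min}$ and $x_{\max}$ for its extreme components, $|x|=\max_i|x_i|$, and $\|x\|_d=x_{\max}-x_{\min}$. A vector is *constant* if it is a multiple of $\mathbf 1=(1,\dots,1)$. We use one symbol for a constant vector and its common component. With val denoting the value of a matrix game, put

$$(Qx)_i=\operatorname{val}\Big[q_i^{k,l}+\sum_jP_{ij}^{k,l}x_j\Big],\qquad Rx=Qx-x .$$

Then $Q(x+c\mathbf 1)=Qx+c\mathbf 1$ and $R(x+c\mathbf 1)=Rx$. A stationary pair $(f,h)$ *attains* $Qx$ if it prescribes optimal randomized actions in all $N$ matrix games.

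Since val is monotone and commutes with the addition of constants, $\operatorname{val}A-\operatorname{val}B$ lies between the least and greatest entries of $A-B$. Hence

$$\min_{k,l}\sum_jP_{ij}^{k,l}(x-y)_j\le (Qx-Qy)_i\le\max_{k,l}\sum_jP_{ij}^{k,l}(x-y)_j, \tag{1}$$

and in particular

$$(x-y)_{\min}\le(Qx-Qy)_i\le(x-y)_{\max}. \tag{2}$$

Thus $Q$ is nonexpansive for both $|\cdot|$ and $\|\cdot\|_d$.

For an interest rate $r>0$, the discounted value $V(r)$ is the unique solution of

$$(1+r)V(r)=QV(r) \tag{3}$$

(Shapley [15]). Bewley and Kohlberg [4] proved that for every finite game there are an integer $M\ge1$ and vectors $g^*,a^{(k)}$ such that, for all small $r>0$,

$$V(r)=g^*/r+\sum_{k=-\infty}^{M-1}a^{(k)}r^{-k/M}, \tag{4}$$

the series being convergent. The vector $g^*=\lim_{r\to0}rV(r)$ is the *asymptotic average value*. When it is constant, $Rv=g^*$ is the *optimality equation*. In (3) rewards are paid at the end of each period. Paying them at the start multiplies $V(r)$ by $1+r$ and adds $g^*$ to $a^{(0)}$, which leaves Theorem 1 unchanged.

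For arbitrary policies $\phi,\psi$, the gain $g(\phi,\psi)_i$ is the lower limit of the expected average reward over $n$ stages, starting in $i$. (The upper limit would serve equally well.) For a stationary pair with reward vector $q(f,h)$ and transition matrix $P(f,h)$,

$$g(f,h)=\lim_{n\to\infty}\frac1n\sum_{t=0}^{n-1}P(f,h)^tq(f,h). \tag{5}$$

A pair $(f^*,h^*)$ is an AEP if $g(\phi,h^*)\le g(f^*,h^*)\le g(f^*,\psi)$ for all $\phi,\psi$.

The first lemma is the game form of the bounds of Odoni [13] and Hastings [11].

**LEMMA 1.** *If $(f,h)$ attains $Qx$, then for all policies $\phi,\psi$ and all states $i$,*

$$g(f,\psi)_i\ge(Rx)_{\min},\qquad g(\phi,h)_i\le(Rx)_{\max}.$$

*In particular, if $Rx$ is constant, then $(f,h)$ is an AEP with gain $Rx$.*

*Proof.* Let player 1 use $f$ in state $i$. Whatever player 2 does, the expected reward plus the expected value of $x$ at the next state is at least $(Qx)_i\ge x_i+(Rx)_{\min}$. Summing over $n$ stages shows that the expected total reward is at least $n(Rx)_{\min}-\|x\|_d$. The other bound is symmetric. ∎

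The conclusion of the next lemma is known (see [5], [6]). We prove it directly.

**LEMMA 2.** *If $(f^*,h^*)$ is a stationary AEP, then $g(f^*,h^*)=g^*$, and $V(r)-g^*/r$ is bounded for $r>0$.*

*Proof.* For a pure stationary policy $h$, let $q,P,g$ be the reward vector, transition matrix and gain of $(f^*,h)$. By (5), $Pg=g$. Also $q-g$ lies in the range of $I-P$, because every $q-P^tq$ does and the range is a closed subspace. So we may fix $z_h$ with $q=g+z_h-Pz_h$. After subtracting a constant, we may assume $z_h\le0$.

Given $r$, let $h$ be a pure best reply to $f^*$ in each of the matrix games defining $QV(r)$. Then $(1+r)V(r)\ge q+PV(r)$, so $e=V(r)-g/r-z_h$ satisfies

$$(1+r)e\ \ge\ Pe-rz_h\ \ge\ Pe .$$

At a least component of $e$ this gives $(1+r)e_{\min}\ge e_{\min}$, so $e\ge0$. Since $g\ge g(f^*,h^*)$, we obtain $V(r)-g(f^*,h^*)/r\ge z_h$. There are only finitely many $z_h$, so the left side is bounded below. Exchanging the players bounds it above. Multiplying by $r$ and letting $r\to0$ gives $g(f^*,h^*)=g^*$. ∎

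## 2. MODIFIED VALUE-ITERATION

Assume (H1) in this section. Fix positive rates $r_0,r_1,\dots$ and a vector $y(0)$. The first method, normalized as in White [18], starts from $\hat y(0)=y(0)-y(0)_N\mathbf 1$ and computes

$$\hat x(n)=\frac{\hat y(n)}{1+r_n},\qquad G(n+1)=(Q\hat x(n))_N,\qquad \hat y(n+1)=Q\hat x(n)-G(n+1)\mathbf 1, \tag{6}$$

together with the bounds $D(n+1)=(R\hat x(n))_{\min}$ and $U(n+1)=(R\hat x(n))_{\max}$.

Put $\delta_n=|r_n^{1/M}-r_{n-1}^{1/M}|$. The conditions on the rates are

$$r_n\to0,\qquad \sum_n r_n=\infty, \tag{7}$$

$$s_n:=\sum_{j=2}^n(1-r_n)\cdots(1-r_j)\,\delta_j\to0. \tag{8}$$

*Remark 1.* Condition (8) is that of [7]. In place of (7), that paper prints $(1-r_n)\cdots(1-r_2)\to0$ and leaves $r_n\to0$ unstated. The appendix shows that both parts of (7) are necessary, already in a two-state game. We therefore cover every sequence of rates for which the printed theorem is true.

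**LEMMA 3.** *Assume (7) and (8). If $e_n\ge0$ and $(1+r_n)e_n\le e_{n-1}+C\delta_n$ for some constant $C$ and all large $n$, then $e_n\to0$.*

*Proof.* For large $n$,

$$s_{n-1}+\delta_n=s_n/(1-r_n)=(1+r_n)s_n+o(r_n).$$

Given $\epsilon>0$, the numbers $E_n=e_n-Cs_n-\epsilon$ therefore satisfy

$$(1+r_n)E_n\le E_{n-1}-\epsilon r_n+o(r_n)\le E_{n-1}$$

for large $n$. As $\prod(1+r_n)=\infty$, we get $\limsup E_n\le0$, that is, $\limsup e_n\le\epsilon$. ∎

**THEOREM 1.** *Assume (H1).*

(a) *Let $(f^*,h^*)$ be a stationary AEP and let $(f_n,h_n)$ attain $Q\hat x(n)$. Then for all $n\ge0$ and $i\in\Omega$,*

$$D(n+1)\le G(n+1)\le U(n+1),$$

$$D(n+1)\le g(f_n,h^*)_i\le g^*\le g(f^*,h_n)_i\le U(n+1).$$

(b) *If (7) and (8) hold, then $D(n)$, $G(n)$ and $U(n)$ tend to $g^*$. Moreover $\hat y(n)$ tends to $a^{(0)}-a^{(0)}_N\mathbf 1$, which solves the optimality equation.*

*Proof.* (a) Since $\hat x(n)_N=0$, the number $G(n+1)$ is the last component of $R\hat x(n)$. This gives the first line. In the second line, the outer inequalities come from Lemma 1. The inner ones hold because $(f^*,h^*)$ is an AEP, with gain $g^*$ by Lemma 2.

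(b) By Lemma 2, $w(r)=V(r)-g^*/r$ is bounded, so its expansion from (4) has no negative powers of $r$. It is thus a convergent power series in $r^{1/M}$. Consequently $w(r_n)\to a^{(0)}$, and $|w(r_n)-w(r_{n-1})|\le C\delta_n$ for some $C$ and all large $n$. Since $g^*$ is constant, (3) becomes

$$(1+r)w(r)=Qw(r)-g^*. \tag{9}$$

Letting $r\to0$ gives $Ra^{(0)}=g^*$.

Define $x(0)=\hat x(0)$ and

$$(1+r_n)x(n)=Qx(n-1)-g^*,\qquad n\ge1. \tag{10}$$

Subtract (9), taken at $r=r_n$, from (10). By (2), the error $e_n=|x(n)-w(r_n)|$ satisfies

$$(1+r_n)e_n\le|x(n-1)-w(r_n)|\le e_{n-1}+C\delta_n \tag{11}$$

for large $n$. Lemma 3 yields $x(n)\to a^{(0)}$.

By induction from (6) and (10), $\hat x(n)-x(n)$ is constant, so $\hat x(n)=x(n)-x(n)_N\mathbf 1$. Hence $\hat y(n)=(1+r_n)\hat x(n)\to a^{(0)}-a^{(0)}_N\mathbf 1$, and $R\hat x(n)=Rx(n)\to Ra^{(0)}=g^*$. ∎

Under (H1), (7) and (8), the stopping test $U(n+1)-D(n+1)<\epsilon$ is therefore eventually met. By Lemma 1, $f_n$ and $h_n$ are then $\epsilon$-optimal against all opposing policies.

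## 3. DAMPED VALUE-ITERATION; A DIRECT PROOF OF CONTRACTION

Assume (H2) in this section. Fix $0<\tau<1$, keep the rewards, and replace the transition probabilities by

$$\tilde P_{ij}^{k,l}=\tau P_{ij}^{k,l}\quad(j\ne i),\qquad \tilde P_{ii}^{k,l}=\tau P_{ii}^{k,l}+1-\tau>0 .$$

The operator $\tilde Q$ of the new game satisfies (1), with $\tilde P$ in place of $P$, and (2). The matrix defining $(\tilde Qx)_i$ is obtained from the one defining $(Q(\tau x))_i$ by adding $(1-\tau)x_i$ to every entry. So the same pairs attain $\tilde Qx$ and $Q(\tau x)$, and

$$\tilde Qx-x=R(\tau x). \tag{12}$$

Let $\theta$ be the least positive number among the $\tilde P_{ij}^{k,l}$, and put $\alpha=\theta^{N-1}$.

Call a nonempty set $S\subseteq\Omega$ a *trap* if each $i\in S$ has an action pair $(k,l)$ under which the next state surely lies in $S$. The two games have the same traps, and $\Omega$ is one of them. By (H2), *any two traps intersect*. Otherwise their action pairs could be extended to one pure stationary pair with two disjoint closed sets, and hence with two recurrent classes.

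**LEMMA 4.** *Under (H2), $\|\tilde Q^{N-1}x-\tilde Q^{N-1}y\|_d\le(1-\alpha)\|x-y\|_d$ for all $x,y\in E^N$.*

*Proof.* Put $z(t)=\tilde Q^tx-\tilde Q^ty$. Let $c$ be the least component of $z(0)$ for which $\{i:z(0)_i\le c\}$ contains a trap. Replacing $y$ by $y+c\mathbf 1$, we may assume $c=0$. Then $\{i:z(0)_i<0\}$ contains no trap, by the choice of $c$. Neither does $\{i:z(0)_i>0\}$, because traps intersect.

Let $m=z(0)_{\min}\le0$. By (2), $z(t)_j\ge m$ for all $t$ and $j$. Consider the sets

$$S_t=\{i:\ z(t)_i-m<\theta^t|m|\},$$

of which the first is $S_0=\{i:z(0)_i<0\}$. If $i\in S_{t+1}$, then (1) provides an action pair $(k,l)$ with

$$\sum_j\tilde P_{ij}^{k,l}\,(z(t)_j-m)\ \le\ z(t+1)_i-m\ <\ \theta^{t+1}|m| .$$

The terms on the left are nonnegative, so every $j$ with $\tilde P_{ij}^{k,l}>0$ belongs to $S_t$. This includes $j=i$, whence $S_{t+1}\subseteq S_t$. It also shows that $S_{t+1}=S_t\neq\emptyset$ would make $S_t$ a trap inside $S_0$. The sets therefore shrink strictly until they are empty. Since $S_0\ne\Omega$, we have $S_{N-1}=\emptyset$, which says that

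$$z(N-1)_{\min}\ge(1-\alpha)\,z(0)_{\min}.$$

The same argument for $-z(t)$ gives $z(N-1)_{\max}\le(1-\alpha)z(0)_{\max}$. Subtracting the two inequalities proves the lemma. ∎

On $\bar E^N=\{x:x_N=0\}$, where $\|\cdot\|_d$ is a norm, define $\bar Qx=\tilde Qx-(\tilde Qx)_N\mathbf 1$. Given any $v(0)\in E^N$, the second method computes

$$\bar v(0)=v(0)-v(0)_N\mathbf 1,\qquad \bar v(n+1)=\bar Q\bar v(n).$$

Let $d(n+1)$, $g(n+1)$ and $u(n+1)$ be the least, the last and the greatest component of $\tilde Q\bar v(n)-\bar v(n)$.

**THEOREM 2.** *Assume (H2). Then (H1) holds, and exactly one $v^*\in\bar E^N$ satisfies $\tilde Qv^*-v^*=g^*$. Furthermore:*

(a) *The functions $\Lambda_1(x)=\|x-v^*\|_d$ and $\Lambda_2(x)=\|\bar Qx-x\|_d$ on $\bar E^N$ are continuous, nonnegative, and zero exactly at $v^*$. Both satisfy*

$$\Lambda(\bar Qx)\le\Lambda(x),\qquad \Lambda(\bar Q^Jx)\le(1-\alpha)\Lambda(x)\quad\text{for all } J\ge N-1 .$$

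*For every $v(0)$, the sequence $\bar v(n)$ converges geometrically to $v^*$.*

(b) *For $n\ge1$,*

$$d(n)\le d(n+1)\le g(n+1)\le u(n+1)\le u(n),$$

*and all three sequences converge geometrically to $g^*$.*

(c) *If $(f^*,h^*)$ is a stationary AEP and $(f_n,h_n)$ attains $\tilde Q\bar v(n)$, then for all $i\in\Omega$,*

$$d(n+1)\le g(f_n,h^*)_i\le g^*\le g(f^*,h_n)_i\le u(n+1).$$

*Proof.* The vectors $\bar Q^nx$ and $\tilde Q^nx$ differ by a constant. By (2) and Lemma 4, $\bar Q$ is thus nonexpansive for $\|\cdot\|_d$, and $\bar Q^J$ contracts by the factor $1-\alpha$ whenever $J\ge N-1$. By Banach's theorem applied to $\bar Q^N$, the map $\bar Q$ has a unique fixed point $v^*$, which attracts every orbit geometrically.

A point $x\in\bar E^N$ is fixed exactly when $\tilde Qx-x$ is constant. So $R(\tau v^*)$ is constant, by (12). It is the gain of a stationary AEP by Lemma 1, and equals $g^*$ by Lemma 2. This proves the opening assertions.

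(a) Both functions are clearly continuous and nonnegative, and they vanish exactly at the fixed point. For the inequalities, apply the nonexpansiveness of $\bar Q$ and the contraction property of $\bar Q^J$ to the pairs $(x,v^*)$ and $(\bar Qx,x)$.

(b) With $x=\bar v(n-1)$ we have $\tilde Q\bar v(n)-\bar v(n)=\tilde Q(\tilde Qx)-\tilde Qx$. By (2), the components of this vector lie between $d(n)$ and $u(n)$. It tends geometrically to $\tilde Qv^*-v^*=g^*$, by (a) and (2).

(c) The pair $(f_n,h_n)$ attains $Q(\tau\bar v(n))$, so Lemma 1 and (12) give the outer inequalities. The inner ones hold because $(f^*,h^*)$ is an AEP with gain $g^*$. ∎

*Remark 2.* The contraction also gives the computable bound

$$|\bar v(n)-v^*|\le\alpha^{-1}(1-\alpha)^{\lfloor n/N\rfloor}\|\bar v(N)-\bar v(0)\|_d .$$

Indeed, $|x|\le\|x\|_d$ on $\bar E^N$, and $\alpha\|\bar v(0)-v^*\|_d\le\|\bar v(N)-\bar v(0)\|_d$ by the triangle inequality.

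*Remark 3.* For a particular game, the coefficients in [2] and [7] may be better than ours. As a general statement, however, Lemma 4 is sharp. Take $N\ge2$ and $\tau\le\frac12$, let each state $i<N$ lead to $i+1$, and let $N$ be absorbing. Then $\theta=\tau$. If $x-y$ is the $N$th unit vector, then $\|z(N-2)\|_d=1$ and $\|z(N-1)\|_d=1-\alpha$.

## 4. APPENDIX: ON THE INTEREST RATES IN THEOREM 1

Nothing in this section is used in the proofs above.

*Necessity of (7).* Let two states alternate, with rewards $1$ and $-1$ and no choice of actions. Then (H1) holds, $g^*=0$ and $V(r)=(1,-1)/(2+r)$. Writing $\hat y(n)=(\eta_n,0)$, the scheme (6) reads

$$\eta_{n+1}=2-\eta_n/(1+r_n),$$

and the conclusion of Theorem 1(b) requires $\eta_n\to1$. This forces $r_n\to0$. The difference of two orbits is multiplied by $-1/(1+r_n)$ at step $n$, so convergence from every start also forces $\sum r_n=\infty$. In particular, the constant sequence $r_n=\frac12$ has to be excluded, although it meets the two conditions printed in [7].

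*The choice $r_n=n^{-b}$ for $n\ge1$, with $0<b\le1$.* Condition (7) is clear. The $\delta_j$ are summable, since $r_n$ is monotone. Each product in (8) lies in $[0,1]$ and tends to zero as $n\to\infty$, so (8) follows by dominated convergence.

The convergence rates stated in [7] follow as well. Multiply (11) by $n^b$ and use $n^b\le1+(n-1)^b$ to get

$$(1+n^b)e_n\le(1+(n-1)^b)e_{n-1}+O(n^{b-b/M-1}).$$

Summation gives $e_n=O(n^{-b}\ln n)$ if $M=1$, and $e_n=O(n^{-b/M})$ otherwise. Since $|w(r_n)-a^{(0)}|=O(n^{-b/M})$, these orders apply to all the limits in Theorem 1(b).

*The role of the expansion (4).* It is needed only for the limit of $\hat y(n)$. Under (H1), (7) and (8), the convergence of $D(n)$, $G(n)$ and $U(n)$ also follows from Lemmas 2 and 3 by the usual argument for Halpern's iteration (see Xu [19]), as we now show.

By Lemma 2, $w(r)$ has a limit point $v$ as $r\to0$, and $Rv=g^*$ by (9). Then (10) gives $(1+r_n)|x(n)-v|\le|x(n-1)-v|+r_n|v|$, so $x(n)$ is bounded. Subtracting consecutive instances of (10) gives

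$$(1+r_n)|x(n)-x(n-1)|\le|x(n-1)-x(n-2)|+|r_n-r_{n-1}|\,|x(n-1)| .$$

As $|r_n-r_{n-1}|\le M\delta_n$ for large $n$, Lemma 3 yields $x(n)-x(n-1)\to0$. Therefore $R\hat x(n-1)-g^*=(1+r_n)x(n)-x(n-1)\to0$.
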